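# The Monotone Complexity of Integral Generalized Max Flow in Series-Parallel Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the integral generalized max flow problem, every arc scales its flow by a multiplier, and the amounts at both ends of the arc must be integers. For series-parallel graphs with $m$ arcs, capacities at most $C$ and multipliers at most $\Gamma$, Beygang, Krumke and Zeck gave a dynamic program with running time $\mathcal O(m^5C^4\Gamma^2)$. We determine how far this can be improved by monotone circuits, that is, by fixed recursions that apply arbitrary nondecreasing binary operations to the capacities. First, we prove without any complexity assumption that $(mC)^{4-\varepsilon}$ such operations are necessary for all $C\ge2$ and all large $m\ge C^\varepsilon$. This holds even for the multipliers $1/2,1,2$ and for approximation within any factor. Then, we show that $\mathcal O((mC)^4)$ operations always suffice. For a fixed finite set of rational multipliers containing $1$, monotone circuits with polynomial dependence on $m$ can lower the exponent $4$ of $C$ if and only if the set does not contain both a gain and a loss. Non-monotone algorithms are provably faster.

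**Keywords:** generalized flow, integral flow, series-parallel graphs, dynamic programming, monotone circuits, lower bounds

## 1 Introduction

Let $G=(V,A)$ be a directed graph with $m\ge 2$ arcs, a source $s$ and a sink $t$. Each arc $e$ has a capacity $c_e\in\{0,\dots,C\}$ and a rational multiplier $\gamma_e>0$. An *integral flow* is a mapping $f:A\to\mathbb Z$ such that

- $0\le f(e)\le c_e$ and $\gamma_ef(e)\in\mathbb Z$ for every arc $e$,
- $\sum_{e\text{ enters }v}\gamma_ef(e)=\sum_{e\text{ leaves }v}f(e)$ for every node $v\ne s,t$.

The *input* of $f$ is the amount leaving $s$, and its *output* is the amount reaching $t$. We want to compute the largest possible output $\operatorname{val}(c)$. A multiplier above $1$ is a *gain*, and one below $1$ is a *loss*.

Throughout, $G$ is a two-terminal series-parallel graph (sp graph). Such a graph is built from single arcs by series and parallel compositions, which are recorded in a binary decomposition tree. The *table* $T_H$ of an sp network $H$ is the set of pairs (input, output) of its integral flows. A parallel composition has the table $T_{H_1}+T_{H_2}$. The table of a series composition is the composition of the two relations.

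The problem is $\mathcal{NP}$-hard on sp graphs by a reduction of Sahni [18]. Motivated by the disposition of freight cars, Beygang, Krumke and Zeck [6] solve it in $\mathcal O(m^5C^4\Gamma^2)$ time by computing all tables, where $\Gamma$ is the largest multiplier rounded up. We know of no better pseudo-polynomial bound in the literature. The factor $C^4$ comes from adding two tables with about $C^2$ entries each. Fomin et al. [12] discuss a similar quadratic step in dynamic programming for integer programs of bounded branch-width.

Lower bounds for pseudo-polynomial algorithms are usually derived from hypotheses such as SETH [1, 7]. Some prominent hypotheses of this kind have recently been refuted [2]. We use no hypothesis and restrict the model of computation instead.

Fix the graph, the multipliers and $C$. A *monotone circuit* starts with the capacities and arbitrary real constants. Each of its *gates* applies a function $\mathbb R^2\to\mathbb R$, nondecreasing in both arguments, to two earlier values. Its *size* is the number of gates. These are the monotone real circuits of Pudlák [16] and Haken and Cook [14]. They include the algorithm of [6], the tropical circuits used to model dynamic programming [15], and all fixed recursions built from minima, maxima, sums, thresholds and rounding. A circuit may depend on the graph and the multipliers in any way, and it need not follow the decomposition tree.

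Our results are as follows. Let $M$ be a fixed finite set of positive rationals with $1\in M$.

- If $M$ contains a gain and a loss, there are sp graphs with multipliers in $M$ that require monotone circuits of size $(mC)^{4-\varepsilon}$, even to decide whether $\operatorname{val}(c)>0$. This holds for all $C\ge C_0(M)$ and all sufficiently large $m\ge C^\varepsilon$ (Theorem 2.6).
- Size $\mathcal O((mC)^4)$ suffices for arbitrary multipliers (Theorem 3.1). So the factor $m\Gamma^2$ in the bound of [6] can be removed, and then neither exponent can be lowered in this model.
- If $M$ contains no gain or no loss, the exponent of $C$ drops below $4$. For integral multipliers it is at most $2$, up to logarithmic factors (Theorem 3.4).
- Without monotonicity, $\mathcal O(m^3C^{2.38}\log(mC))$ arithmetic operations suffice (Theorem 3.2). Hence, the lower bound does not extend to all algorithms.

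The closest earlier lower bound is the nearly quadratic bound for monotone Boolean convolution [13]. Since adding tables is a Boolean convolution, one might expect it to imply ours. Subset Sum shows that such an inference is invalid. Combining the attainable sums of two halves of the items is also a Boolean convolution, yet inserting the items one by one gives a monotone circuit whose size is linear in the target. We have to exclude every reorganization of this kind, for a function with a single output and as few as $C^\varepsilon$ inputs.

To this end, we prove a nearly tight bound for a list problem on linear codes and embed that problem into a flow network. For Reed–Solomon codes, the list problem is Andreev's function [4, 3]. Our proof uses Razborov's approximation method [17], whose extension to real gates goes back to [14, 16]. Negative inputs with limited independence also appear in [8]. We obtain ours by amplifying the random dilation that Erdős [10] used to find sum-free sets. The embedding forces numbers to be equal by Behrend's convexity argument [5], which serves the same purpose in [1].

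## 2 Lower Bound for Series-Parallel Graphs with Gains and Losses

We first prove the bound for the list problem. Then, we express one particular list problem by conservation constraints in an sp graph, and finally we realize these constraints by arcs with multipliers in $M$.

### 2.1 List Problem for Intersecting Codes

Let $p$ be a prime and write $[k]=\{1,\dots,k\}$.

**Definition 2.1.** A linear code $\mathcal L\subseteq\mathbb F_p^k$ is *intersecting* if any two nonzero codewords have a coordinate in which both are nonzero. For $w\in\mathcal L$, let $X_w=\{(u,w_u):u\in[k]\}$. A set $X\subseteq[k]\times\mathbb F_p$ is *positive* if it contains some $X_w$, and *negative* otherwise. A monotone circuit whose input is the indicator vector of $X$ *solves the list problem* if its output on every positive set is larger than its output on every negative set.

If $\mathcal L$ has dimension $d$, trying all codewords takes $\mathcal O(kp^d)$ gates. For intersecting codes of fixed length, little can be saved.

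**Theorem 2.1.** *Fix $k\ge d\ge2$ and $\varepsilon>0$, and let the prime $p$ be sufficiently large. Every monotone circuit that solves the list problem for an intersecting code $\mathcal L\subseteq\mathbb F_p^k$ of dimension $d$ has size at least $p^{d-\varepsilon}$.*

A *term* with index set $I\subseteq[k]$ is a set of the form $\{(u,v_u):u\in I\}$. We call $I$, and every term with index set $I$, *thin* if some nonzero codeword vanishes on $I$. Subsets of thin sets are thin. Since $d\ge2$, all sets with at most one element are thin. A term that is not thin lies in at most one set $X_w$, because the difference of two such codewords would vanish on its index set.

The following lemma provides the negative inputs.

**Lemma 2.2.** *Let $\mathcal L$ be intersecting, let $\tau$ be a positive integer, and put $\rho=(2k)^{-k}$. There is a random set $Y$ with the following properties.*

1. *$Y$ is always negative.*
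2. *Every thin term is contained in $Y$ with probability at least $\rho^{k\tau}$.*
3. *For any $K$ pairwise disjoint terms with a common nonempty thin index set, the probability that $Y$ contains none of them is $\mathcal O(K^{-\tau})$. The hidden constant depends only on $k$ and $\tau$.*

*Proof.* Choose $\lambda$ uniformly from the dual code $\mathcal L^\perp$. Independently, choose $\mu\in\mathbb F_p^k$ uniformly subject to $\sum_u\mu_u=-1$. Let $J=\{0,\dots,\lfloor(p-2)/k\rfloor\}$, so that $|J|/p\ge1/(2k)$, and define
$$Z=\{(u,v):\lambda_uv+\mu_u\in J\}.$$
Every codeword $w$ satisfies $\sum_u(\lambda_uw_u+\mu_u)\equiv p-1 \pmod p$, whereas a sum of $k$ elements of $J$ lies between $0$ and $p-2$. Hence, $Z$ is negative.

Let $I$ be thin. Since $\mathcal L$ is intersecting, no nonzero codeword has its support inside $I$. Therefore, the projection of $\mathcal L^\perp$ to $\mathbb F_p^I$ is onto: otherwise, a nonzero vector orthogonal to the image, extended by zeros, would be such a codeword. Moreover, $I\ne[k]$, so the restriction of $\mu$ to $I$ is uniform. Thus, the pairs $(\lambda_u,\mu_u)$ with $u\in I$ are independent and uniform.

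Consequently, a term with index set $I$ lies in $Z$ with probability $(|J|/p)^{|I|}\ge\rho$. For two disjoint terms with index set $I$, these events are independent, since $(\lambda_uv+\mu_u,\lambda_uv'+\mu_u)$ is uniform on $\mathbb F_p^2$ for $v\ne v'$.

Now take independent copies $Z_1,\dots,Z_{k\tau}$ of $Z$. Let $Y$ consist of the elements that are missing from fewer than $\tau$ copies. Any $k$ elements of $Y$ lie in a common copy, which proves Property 1. A term that lies in all copies lies in $Y$, which proves Property 2.

For Property 3, let $\mathcal F_0$ be the given family, and reveal the copies one at a time. Round $j$ *succeeds* if at least $\rho|\mathcal F_{j-1}|/2$ members of $\mathcal F_{j-1}$ lie in $Z_j$. In this case, let $\mathcal F_j$ consist of these members. Otherwise, put $\mathcal F_j=\mathcal F_{j-1}$. We always have $|\mathcal F_j|\ge K(\rho/2)^j>0$.

Given the earlier rounds, the number of members of $\mathcal F_{j-1}$ in $Z_j$ is a sum of pairwise independent indicators with mean at least $\rho|\mathcal F_{j-1}|$. By Chebyshev's inequality, round $j$ fails with conditional probability at most
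$$\frac4{\rho|\mathcal F_{j-1}|}\le\eta:=\frac{2(2/\rho)^{k\tau}}K .$$
So the probability of at least $\tau$ failures is at most $2^{k\tau}\eta^\tau=\mathcal O(K^{-\tau})$. A member of $\mathcal F_{k\tau}$ lies in $Z_j$ for every successful round $j$. If there are fewer than $\tau$ failures, it therefore lies in $Y$. □

We also need the sunflower lemma [11]: among more than $i!\,K^i$ distinct sets of size $i\ge1$, there are $K+1$ sets whose pairwise intersections all equal the same set, called the *core*.

*Proof of Theorem 2.1.* Put
$$K=\lceil p^{\varepsilon/(3k)}\rceil,\qquad R=2^kk!\,K^k,\qquad\tau=\lceil3k(d+1)/\varepsilon\rceil .$$
Then $K^\tau\ge p^{d+1}$, and $R^2\le p^\varepsilon$ for large $p$. Let $Y$ be the random set of Lemma 2.2. Suppose that a circuit with fewer than $p^d/R^2$ gates solves the list problem.

An *approximator* is a family $\mathcal F$ of thin terms with $\emptyset\in\mathcal F$ and real weights $\theta(S)$ for $S\in\mathcal F$. It represents the function
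$$X\mapsto\max\{\theta(S):S\in\mathcal F,\ S\subseteq X\}.$$
To every value $g$ of the circuit, we assign an approximator $\tilde g$ with at most $R$ terms. The assignment does not depend on $Y$. A constant is represented exactly by the empty term. The input variable $(u,v)$ is represented exactly by $\emptyset$ and $\{(u,v)\}$ with weights $0$ and $1$. A gate $g=\varphi(g_1,g_2)$ is treated in two steps.

*Combining.* For all terms $S_1$ of $\tilde g_1$ and $S_2$ of $\tilde g_2$, form the set $S_1\cup S_2$ with weight $\varphi(\theta_1(S_1),\theta_2(S_2))$. If a set arises several times, keep its largest weight. Since $\varphi$ is nondecreasing, these at most $R^2$ sets represent $\varphi(\tilde g_1,\tilde g_2)$ exactly.

Discard all sets that are not thin terms. This does not increase the function anywhere. Each discarded set lies in at most one $X_w$, and we call such a codeword $w$ *lost*. So at most $R^2$ codewords are lost at this gate, and the function is unchanged on all other sets $X_w$.

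*Plucking.* While there are more than $R$ terms, more than $k!\,K^k$ of them have the same index set. Among these, choose a sunflower $S_0,\dots,S_K$ with core $S^*$, where $S_0$ has the smallest weight. Delete $S_0$ and insert $S^*$ with weight $\theta(S_0)$. If $S^*$ is already present, keep the larger weight.

Such a pluck does not decrease the function anywhere. It leaves the value at $Y$ unchanged if $Y$ contains $S_i\setminus S^*$ for some $i\ge1$. Indeed, in that case $S^*\subseteq Y$ implies $S_i\subseteq Y$, and $\theta(S_i)\ge\theta(S_0)$. The $K$ sets $S_i\setminus S^*$ are pairwise disjoint terms with a common nonempty thin index set. By Lemma 2.2, the pluck changes the value at $Y$ with probability $\mathcal O(p^{-d-1})$.

Each pluck reduces the total size of the terms. So there are at most $kR^2$ plucks per gate, and fewer than $kp^d$ in the whole circuit.

Now let $g$ be the output. Fewer than $p^d$ codewords are lost, so some codeword $w$ is never lost. By induction over the gates, $\tilde g(X_w)\ge g(X_w)$. Hence, $\tilde g$ has a term $S$ with $\theta(S)\ge g(X_w)$.

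With probability $1-\mathcal O(1/p)$, no pluck changes a value at $Y$, and then induction gives $\tilde g(Y)\le g(Y)$. With probability at least $\rho^{k\tau}$, which does not depend on $p$, we have $S\subseteq Y$. For large $p$, some outcome $Y$ has both properties. It satisfies
$$g(Y)\ge\tilde g(Y)\ge\theta(S)\ge g(X_w),$$
although $Y$ is negative and $X_w$ is positive. This is a contradiction. □

### 2.2 Encoding by Flow Conservation

Fix an integer $r\ge1$, put $\ell=4r$, and let $p>\ell$ be prime. Let $\mathcal L_r$ consist of the vectors
$$\bigl(F_j(z)\bigr)_{j\in[3],\,z\in[\ell]},$$
where $F_1,F_2,F_3$ are polynomials over $\mathbb F_p$ of degree less than $2r$ with $F_1+F_2+F_3=0$. This code has length $12r$ and dimension $4r$.

The code is intersecting. A nonzero codeword has at least two nonzero polynomials. So for two nonzero codewords, there is an index $j$ at which both have a nonzero polynomial. The product of these two polynomials has degree less than $\ell$, and hence is nonzero at some $z\in[\ell]$.

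We encode the $p^{4r}$ codewords using numbers of size only $\mathcal O(p^{r+2})$. Each polynomial gets one of three parallel branches. The input of the branch holds one half of the coefficients, and its output holds the other half.

**Definition 2.2.** A *skeleton* is an sp graph in which each arc has a finite list of pairs $(\alpha,\beta)$ of nonnegative integers, with $\alpha=0$ on all arcs leaving $s$. A choice of one pair for each arc is *balanced* if, at every inner node, the sum of $\beta$ over the entering arcs equals the sum of $\alpha$ over the leaving arcs.

Put $B=\ell p$ and $\sigma_i(v)=vB^i+v^2B^r$. Let $\langle x\rangle\in\{0,\dots,p-1\}$ be the residue of $x$ modulo $p$. Our skeleton has the following arcs, where $0\le i<r$, $j\in[3]$ and $z\in[\ell]$. Unless stated otherwise, $v$ ranges over $\{0,\dots,p-1\}$.

| Type | Arc | One for each | Pairs |
|---|---|---|---|
| 1 | $s\to u$ | $i$ | $(0,\ vB^i)$, $v\in\{0,p,2p\}$ |
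| 2 | $u\to u_j$ | $i,j$ | $(vB^i,\ \ell\sigma_i(v))$ |
| 3 | $u_j\to u_{jz}$ | $i,j,z$ | $(\sigma_i(v),\ \langle vz^i\rangle)$ |
| 4 | $u_{jz}\to u'_{jz}$ | $j,z$ | all $(\alpha,\beta)\in\{0,\dots,rp\}^2$ |
| 5 | $u'_{jz}\to u'_j$ | $i,j,z$ | $(\langle vz^{r+i}\rangle,\ \sigma_i(v))$ |
| 6 | $u'_j\to u'$ | $i,j$ | $(\ell\sigma_i(v),\ vB^i)$ |
| 7 | $u'\to t$ | $i$ | $(vB^i,\ 0)$, $v\in\{0,p,2p\}$ |

This is an sp graph. For fixed $r$, it has a constant number of arcs and $\mathcal O(p^2)$ pairs, and all entries are $\mathcal O(p^{r+2})$.

Given an input $X$ of the list problem, a pair $(\alpha,\beta)$ on the arc $u_{jz}\to u'_{jz}$ is *enabled* if $((j,z),\langle\alpha+\beta\rangle)\in X$. The pairs on all other arcs are always enabled.

**Lemma 2.3.** *There is a balanced choice of enabled pairs if and only if $X$ is positive for $\mathcal L_r$.*

*Proof.* Consider a balanced choice of enabled pairs. Let $x_{ji}$ and $x_{jiz}$ be the values of $v$ on the arcs of types 2 and 3.

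In the balance equation at $u$, all coefficients of the powers of $B$ are smaller than $B$. Comparing digits gives $x_{1i}+x_{2i}+x_{3i}\in\{0,p,2p\}$ for every $i$.

At $u_j$, the coefficients of $B^0,\dots,B^{r-1}$ on both sides are at most $\ell(p-1)<B$. Therefore,
$$\sum_zx_{jiz}=\ell x_{ji}\quad\text{for all }i,\qquad\sum_{i,z}x_{jiz}^2=\ell\sum_ix_{ji}^2 .$$
These equations imply $\sum_{i,z}(x_{jiz}-x_{ji})^2=0$, so $x_{jiz}=x_{ji}$ for all $i$ and $z$.

The same arguments apply at $u'$ and $u'_j$. If $y_{ji}$ are the values on the arcs of type 6, then $y_{1i}+y_{2i}+y_{3i}\in\{0,p,2p\}$, and the arc $(i,j,z)$ of type 5 has the value $y_{ji}$. Thus, the polynomials
$$F_j(\xi)=\sum_{i=0}^{r-1}\bigl(x_{ji}\xi^i+y_{ji}\xi^{r+i}\bigr)$$
sum to zero over $\mathbb F_p$. By balance at $u_{jz}$ and $u'_{jz}$, the pair between these nodes is
$$\alpha=\sum_i\langle x_{ji}z^i\rangle,\qquad\beta=\sum_i\langle y_{ji}z^{r+i}\rangle ,$$
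so $\langle\alpha+\beta\rangle=F_j(z)$. Since all these pairs are enabled, $X$ is positive.

Conversely, let $X_w\subseteq X$. Take the coefficients of the polynomials of $w$ as the values $x_{ji}=x_{jiz}$ and $y_{ji}$, and choose the pairs of types 2 to 6 as above. Three residues that sum to zero modulo $p$ have the integer sum $0$, $p$ or $2p$. Hence, pairs of types 1 and 7 complete a balanced choice. □

### 2.3 Construction of the Network

Suppose that $M$ contains $1$, a gain $\gamma=P/Q$ and a loss $1/\gamma'$ with $\gamma'=P'/Q'$, both fractions being in lowest terms. Put
$$b_0=\operatorname{lcm}(Q,Q'),\qquad\Delta=(P-Q)(P'-Q').$$
For $M=\{1/2,1,2\}$, we have $b_0=\Delta=1$. Constants in this subsection may depend on $M$.

To *reverse* a network, we turn every arc $e$ around and give it the multiplier $1/\gamma_e$ and the capacity $\gamma_ec_e$. This transposes the table.

**Lemma 2.4.** *Let $a,b\ge\max\{\gamma,\gamma'\}\,b_0$ be integers congruent to $b_0$ modulo $\Delta$. There is an sp network with $\mathcal O(\log(a+b))$ arcs, multipliers in $M$, integral capacities at most $\max\{a,b\}$, and a distinguished arc, called its switch, with the following property. Its table is $\{(0,0),(a,b)\}$ if the switch has capacity $b_0$, and $\{(0,0)\}$ if the switch has capacity $0$.*

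*Proof.* We first build an *amplifier* for $b$. It starts with an arc of capacity $b_0$ and multiplier $\gamma$. Put $b_1=\gamma b_0$, which is congruent to $b$ modulo $P-Q$. While $b_i<b$, let
$$h=\min\Bigl\{\lfloor b_i/Q\rfloor,\ \frac{b-b_i}{P-Q}\Bigr\}.$$
Append two parallel arcs, one with capacity $Qh$ and multiplier $\gamma$, and one with capacity $b_i-Qh$ and multiplier $1$. An input of $b_i$ must saturate both and yields $b_{i+1}=b_i+(P-Q)h$.

Except in the last step, $b_{i+1}\ge(1+\frac1{2Q})b_i$. So $b$ is reached after $\mathcal O(\log b)$ steps. Every feasible input of the amplifier is a multiple of $Q$. The input $0$ forces the output $0$, and the input $b_0$ is feasible and forces the output $b$.

Build an amplifier for $a$ with $\gamma'$ in place of $\gamma$, and reverse it. Its capacities remain integral and are at most $a$. Compose it in series with a switch of multiplier $1$ and the amplifier for $b$. The flow on the switch is a common multiple of $Q$ and $Q'$ and is at most $b_0$. Hence, it is $0$ or $b_0$, and the claim follows. □

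We call this network an *$(a,b)$-gadget*. Its switch is *open* if it has capacity $b_0$, and *closed* if it has capacity $0$.

**Lemma 2.5.** *Consider a skeleton with a fixed number $q$ of arcs, nonempty lists, $N$ pairs in total, and entries at most $D\ge2$. There is an sp network with multipliers in $M$, $\mathcal O(N\log D)$ arcs, integral capacities $\mathcal O(D)$, and one switch for each pair, with the following property. If each switch is open or closed, the maximum flow value is positive if and only if the pairs with open switches admit a balanced choice.*

*Proof.* We first add dummy arcs. Their only pair is $(0,0)$, and its switch will always be open, so they do not affect balance. For each of the $q$ arcs, choose an $s$–$t$ path through it. If an arc lies on $i$ of these paths, add $i-1$ dummy arcs parallel to it. Now every inner node has equal in-degree and out-degree, both at most $q$. Add fewer than $\Delta$ dummy arcs from $s$ to $t$, so that the out-degree $n\ge q$ of $s$ is congruent to $1$ modulo $\Delta$.

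Let $W$ be the smallest integer with
$$W>n\Delta D,\qquad W\ge\max\{\gamma,\gamma'\}\,b_0,\qquad W\equiv b_0\pmod\Delta .$$
Replace each arc of the skeleton by a *selector*. It consists of an arc with multiplier $1$ and capacity $2W-1$, followed by the parallel composition of the $(W+\Delta\alpha,W+\Delta\beta)$-gadgets for all pairs $(\alpha,\beta)$ of the arc. At most one of these gadgets can carry flow. So a selector either carries no flow, or it is *active* and turns $W+\Delta\alpha$ into $W+\Delta\beta$ for one pair with an open switch. Each such pair is possible.

Finally, put an open $(W,nW)$-gadget in series in front of the node $s$. The bounds on the number of arcs and on the capacities follow from Lemma 2.4.

In a nonzero flow, the source $s$ of the skeleton receives $nW$ units. Consider a node with $\nu$ outgoing selectors that receives at least $\nu W$ units. If one of these selectors were not active, they would together take at most $(\nu-1)(W+\Delta D)<\nu W$ units. So all of them are active, and each delivers at least $W$ units. By induction in topological order, all selectors are active.

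At each inner node, the multiples of $W$ cancel from the conservation constraint, and what remains is the balance equation. Hence, the selected pairs are balanced. Conversely, a balanced choice of pairs with open switches defines an integral flow with output at least $nW$. □

We say that a circuit *detects flow* if its output for every $c$ with $\operatorname{val}(c)>0$ is larger than its output for every $c$ with $\operatorname{val}(c)=0$. A circuit that computes $\operatorname{val}(c)$, or approximates it within any multiplicative factor, detects flow.

**Theorem 2.6.** *Let $M$ contain $1$, a gain and a loss. There is a constant $C_0$, equal to $2$ for $M=\{1/2,1,2\}$, such that the following holds for every $0<\varepsilon\le1$. For all sufficiently large $m$ and all integers $C$ with $C_0\le C\le m^{1/\varepsilon}$, there is an sp graph with at most $m$ arcs and multipliers in $M$ for which every monotone circuit that detects flow on $\{0,\dots,C\}^A$ has size at least $(mC)^{4-\varepsilon}$.*

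*Proof.* Put $C_0=\max\{b_0,P'\}$ and $r=\lceil25/\varepsilon\rceil$. By Bertrand's postulate, there is a prime $p$ with
$$\tfrac12(mC/4)^{1/(r+6)}\le p\le(mC/4)^{1/(r+6)}.$$
Apply Lemma 2.5 to the skeleton of Section 2.2. If $m$, and hence $p$, is large, the network has at most $p^3$ arcs and capacities at most $p^{r+3}$.

Next, we reduce the capacities to $C$. The switches need no change. Consider an arc $e$ with $c_e>C$. The denominator $Q_e\in\{1,Q,P'\}$ of its multiplier is at most $C$, and the arc can carry exactly the multiples of $Q_e$ up to $c_e$. Replace it by parallel arcs with the same multiplier whose capacities are multiples of $Q_e$ and sum to $Q_e\lfloor c_e/Q_e\rfloor$. This preserves its table.

All but one of the new arcs can be given the capacity $Q_e\lfloor C/Q_e\rfloor\ge C/2$, and the remaining one no more than that. So the total number of arcs is at most
$$p^3\Bigl(1+\frac{2p^{r+3}}C\Bigr)\le p^3+\frac m2\le m .$$
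The last step uses $mC\le m^{2/\varepsilon}$, which gives $p^3\le m^{6/25}$.

Take a circuit that detects flow in this graph. For each switch belonging to a pair of type 4, substitute $b_0$ times the variable that enables the pair. The factor $b_0$ can be absorbed into the gates. Open all other switches, and fix the remaining capacities as constructed. By Lemmas 2.3 and 2.5, the resulting circuit solves the list problem for $\mathcal L_r$. By Theorem 2.1, its size is at least
$$p^{4r-1}=\Omega\bigl((mC)^{4-25/(r+6)}\bigr).$$
Since $25/(r+6)<\varepsilon$, this exceeds $(mC)^{4-\varepsilon}$ for large $m$. □

## 3 Upper Bounds for Series-Parallel Graphs

In this section, we show that the exponent in Theorem 2.6 is best possible. We also show that the theorem fails without monotonicity, without the gain, or without the loss.

We identify a table with its indicator function. Put $x\oplus y=x+y$ if $x,y\ge0$, and $x\oplus y=-1$ otherwise. This operation is nondecreasing. It suffices to specify a gate on the values that actually occur, since a nondecreasing function on a finite subset of $\mathbb R^2$ has a nondecreasing extension.

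### 3.1 Algorithms for Arbitrary Multipliers

The first bound uses the recursion of [6], with smaller tables and a sharper count.

**Theorem 3.1.** *For every sp graph and all multipliers, $\operatorname{val}(c)$ is computed on $\{0,\dots,C\}^A$ by a monotone circuit of size $\mathcal O((mC)^4)$.*

*Proof.* Put $U=mC$. At most $U$ units can leave an inner node, and so at most $U$ units can reach it. Let $H$ be a network in the decomposition tree with $m_H$ arcs. Its input $a$ is at most $m_HC$.

If the sink of $H$ is not $t$, we compute $T_H(a,b)$ for $0\le b\le U$. If its sink is $t$, we compute only the largest output $h_H(a)$ for the input $a$, with $h_H(a)=-1$ if this input is infeasible. For a single arc $e$, only $\mathcal O(C)$ entries are not constant, and each is a nondecreasing function of $c_e$.

Let $H$ be composed of $H_1$ and $H_2$, with $m_1$ and $m_2$ arcs. For a parallel composition,
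$$T_H(a,b)=\max_{\substack{a_1+a_2=a\\ b_1+b_2=b}}\min\{T_{H_1}(a_1,b_1),T_{H_2}(a_2,b_2)\},\qquad h_H(a)=\max_{a_1+a_2=a}h_{H_1}(a_1)\oplus h_{H_2}(a_2).$$
For a series composition,
$$T_H(a,b)=\max_x\min\{T_{H_1}(a,x),T_{H_2}(x,b)\},\qquad h_H(a)=\max_x\,\bigl(T_{H_1}(a,x)-1\bigr)\oplus h_{H_2}(x),$$
where only $a\le m_1C$ and $x\le m_2C$ need to be considered.

Each composition takes $\mathcal O(m_1m_2C^2U^2)$ gates. Every pair of arcs is joined in exactly one composition, so the products $m_1m_2$ sum to $\binom m2$. Finally, $\operatorname{val}(c)=\max_ah_G(a)$. □

Standard algebraic tools evaluate the same recursion faster. Let $\omega<2.38$ be the exponent of matrix multiplication [9].

**Theorem 3.2.** *For every fixed $\omega'\in(\omega,3]$, the value $\operatorname{val}(c)$ of an sp network can be computed with $\mathcal O(m^3C^{\omega'}\log(mC))$ arithmetic operations.*

*Proof.* Each function $h_H$ takes $\mathcal O(U^2)$ operations. The table of a parallel composition is the support of a product of two bivariate polynomials, which takes $\mathcal O(U^2\log U)$ operations by the fast Fourier transform.

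The table of a series composition is a Boolean matrix product. With $m'=\min\{m_1,m_2\}$, it splits into $\mathcal O((m/m')^2)$ products of square matrices of order $m'C+1$. These take $\mathcal O(m^2m'C^{\omega'})$ operations. Each arc is on the smaller side of at most $\log_2m$ compositions, so the numbers $m'$ sum to at most $m\log_2m$. □

### 3.2 Algorithm for Networks without Gains or without Losses

Now let $M$ be a fixed finite set of positive rationals that contains no gain or no loss. Define
$$\kappa=\max\Bigl\{\frac{\log\min\{P,Q\}}{\log\max\{P,Q\}}:\ \frac PQ\in M\setminus\{1\}\text{ in lowest terms}\Bigr\},$$
with $\kappa=0$ if $M=\{1\}$. Then $0\le\kappa<1$. We have $\kappa=0$ if $M$ consists of integers or consists of unit fractions.

Here we put $U=mC\Gamma$, which bounds all inputs and outputs of all subnetworks. Since reversal transposes all tables, we may assume that there is no loss. Let $\Sigma$ be the set of all products of numerators and denominators of elements of $M$, with repetitions allowed, that are at most $U$. It has $\log^{\mathcal O(1)}U$ elements.

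The reason for the smaller exponent is that every table entry with a large input lies on an arithmetic progression inside the table, in one of few directions.

**Lemma 3.3.** *Assume that $M$ contains no loss. Let $f$ be an integral flow with input $a\ge mU^\kappa$ in a network $H$ of the decomposition tree. There is an integral flow $f'$ along a single path, with input $q\le U^\kappa$, such that $f-if'$ is a feasible integral flow for all integers $0\le i\le a/(mq)$. All amounts that $f'$ carries through the nodes of its path belong to $\Sigma$.*

*Proof.* Since $H$ is acyclic, $f$ is a sum of at most $m$ possibly fractional path flows: repeatedly subtract a path flow that empties an arc. One of them has an input $x\ge a/m\ge U^\kappa$.

Let $q$ and $q'$ be the products of the denominators and of the numerators along this path. Let $f'$ send $q$ units along it. Then $f'$ is integral and has output $q'$. The flow $f-if'$ lies between $0$ and $f$ as long as $0\le iq\le x$.

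From $xq'/q\le U$, we get $q'\le qU^{1-\kappa}$. By the definition of $\kappa$,
$$q\le(q')^\kappa\le q^\kappa U^{\kappa(1-\kappa)}.$$
Hence, $q\le U^\kappa$ and $q'\le U$. Every amount along the path is a product of numerators and denominators and is at most $q'$. □

**Theorem 3.4.** *Let $M$ be a fixed finite set of positive rationals with no gain or no loss. For every sp graph with multipliers in $M$, $\operatorname{val}(c)$ is computed on $\{0,\dots,C\}^A$ by a monotone circuit of size $\mathcal O\bigl(m^3(mC)^{2+2\kappa}\log^{\mathcal O(1)}(mC)\bigr)$.*

*Proof.* We compute all tables on $\{0,\dots,U\}^2$ and regard them as zero outside this square. Let $T$ be composed of $T_1$ and $T_2$. We describe subcircuits that *mark* points. Only points of $T$ will be marked, and each of them at least once. So each entry of $T$ is the maximum of its marks.

Put $\Lambda_0=2mU^\kappa$. In a series composition, we treat all inputs below $\Lambda_0$ as in Theorem 3.1. In a parallel composition, we do the same for all combinations in which both inputs are below $\Lambda_0$. This takes $\mathcal O(m^2U^{2+2\kappa})$ gates.

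For the other flows, we try every scale $\Lambda\in\{\Lambda_0,2\Lambda_0,4\Lambda_0,\dots\}$ up to $U$, and all $q,q',q''\in\Sigma$ with $q\le U^\kappa$. There are $\log^{\mathcal O(1)}U$ such choices. Fix one, and put
$$\delta=(q,q'),\qquad L=\lfloor\Lambda/(2mq)\rfloor\ge1 .$$
Call an integer $a\in[0,2\Lambda)$ an *anchor* if $L$ divides $\lfloor a/q\rfloor$. Since $L\ge\Lambda/(4mq)$, there are $\mathcal O(mq)$ anchors. Every integer in $[0,2\Lambda)$ has the form $a+iq$ with an anchor $a$ and $0\le i<L$.

For a positive integral direction $\zeta$, let $R_j^\zeta(y)$ be the largest $i$ such that $y,y+\zeta,\dots,y+i\zeta$ all lie in $T_j$, and $-1$ if $y\notin T_j$. For $y\in T_j$, we have $R_j^\zeta(y)=R_j^\zeta(y+\zeta)+1$. So one monotone gate per point suffices.

*Series composition.* For every anchor $a$ and every $0\le b\le U$, compute
$$E(a,b)=\max_{0\le x\le U}\min\bigl\{R_1^{(q,q'')}(a,x),\ R_2^{(q'',q')}(x,b)\bigr\}.$$
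Mark $(a,b)+i\delta$ for all $0\le i<L$ with $i\le E(a,b)$. These points lie in $T$, and the step takes $\mathcal O(mqU^2)$ gates.

Consider a flow with input in $[\Lambda,2\Lambda)$. Apply Lemma 3.3, and let $q,q'',q'$ be the amounts of $f'$ at the source, the middle node and the sink. Subtracting $f'$ some $i<L$ times turns the input into an anchor, and all intermediate flows are feasible. So $E\ge i$ at the resulting point, and the original point is marked.

*Parallel composition.* Let $\mathcal A$ be the set of integral points $(a,b)$ with an anchor $a$ and $|b|\le U$. For $y\in\mathcal A$, compute
$$E_1(y)=R_1^\delta(y-L\delta)-L,\qquad E_2(y)=\max\bigl(\{-1\}\cup\{0\le i<L:\ y+i\delta\in T_2\}\bigr).$$
For $y\in\mathcal A+\mathcal A$, compute
$$E(y)=\max\{E_1(y_1)\oplus E_2(y_2):\ y_1,y_2\in\mathcal A,\ y_1+y_2=y\}.$$
Mark $y+i\delta$ for all $0\le i\le2L$ with $i\le E(y)$. Repeat this with the two tables exchanged. Since $|\mathcal A|=\mathcal O(mqU)$, $|\mathcal A+\mathcal A|=\mathcal O(m^2q^2U)$ and $L\le U$, this takes $\mathcal O(m^2q^2U^2)$ gates.

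To see that a marked point lies in $T$, let $y_1,y_2$ attain the maximum, and put $i_2=E_2(y_2)$. Then $y_2+i_2\delta\in T_2$. Also, $-L\le i-i_2\le E_1(y_1)$, so $y_1+(i-i_2)\delta\in T_1$. The sum of these two points is $y+i\delta$.

Conversely, let $z_1\in T_1$ and $z_2\in T_2$ have the inputs $a_1\ge a_2$, with $a_1\in[\Lambda,2\Lambda)$. By Lemma 3.3, one of the directions $\delta$ that we try satisfies $z_1-i\delta\in T_1$ for all $0\le i\le2L$. In particular, $2Lq'\le U$. Hence, we can write $z_j=y_j+i_j\delta$ with $y_j\in\mathcal A$ and $0\le i_j<L$. Then $E_1(y_1)\ge i_1$ and $E_2(y_2)\ge i_2$, so $z_1+z_2$ is marked.

Thus, each of the $m-1$ compositions takes $\mathcal O(m^2U^{2+2\kappa}\log^{\mathcal O(1)}U)$ gates. The value $\operatorname{val}(c)=\max_{a,b}b\,T_G(a,b)$ is read from the table of the original network with $\mathcal O(U^2)$ further gates. □

We do not claim that the exponent $2+2\kappa$ is optimal. It suffices to decide for which multipliers the exponent $4$ of [6] can be improved.

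**Corollary 3.5.** *Let $M$ be a finite set of positive rationals with $1\in M$. The following are equivalent.*

1. *There are constants $k\ge0$ and $\eta>0$ such that, for all sp graphs with multipliers in $M$ and all $C$, the maximum integral flow value has monotone circuits of size $\mathcal O(m^kC^{4-\eta})$.*
2. *The set $M$ contains no gain or contains no loss.*

*Proof.* The second statement implies the first by Theorem 3.4, since $2+2\kappa<4$. Now suppose that the first statement holds and that $M$ contains a gain and a loss. Choose $0<\varepsilon\le1$ with $(k+1)\varepsilon<\eta$, and apply Theorem 2.6 with $m=\lceil C^\varepsilon\rceil$. This gives $C^{4-\varepsilon}=\mathcal O(C^{4-\eta+k\varepsilon})$, which is false as $C\to\infty$. □
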